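# Linear prediction with missing values: sharp minimax rates, from quadratic to exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear response is to be predicted from $d$ Gaussian features, some of which are missing in both the training and the test data. Existing risk bounds treat the missing patterns one at a time. In the worst case they are of order $d2^d/n$ times logarithms, even for values missing completely at random (MCAR). We determine the minimax excess risk up to universal constants. If the $2^d$ patterns share at most $K$ Gaussian components, through an unknown assignment, it is
$$\min\Big\{1,\ \frac{d^2+2^d\log K}{n}\Big\}.$$
The MCAR rate is thus $d^2/n$, with no logarithm, no condition number and no lower bound on observation probabilities. When the components are unrestricted, we also find the rate for every distribution of the patterns.

## 1 Introduction

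Missing values turn one linear regression into as many as $2^d$. Le Morvan et al. (2020a) showed that, in the Gaussian pattern mixture model, the Bayes predictor is affine on each missing pattern. Their Theorem 5.1 places the excess risk of pattern-by-pattern least squares between the orders $2^d/n$ and $d2^d\log n/n$. The lower bound concerns that estimator only, and the theorem assumes bounded features.

The closest later work is that of Ayme et al. (2022), who allow sub-Gaussian features and adapt to the distribution $p$ of the patterns. With $\mathfrak C_p(\tau)=\sum_m\min\{p_m,\tau\}$, their upper bound is $\mathfrak C_p(d/n)$ times factors involving $\log n$ and the size of the coefficients. Their minimax lower bound is of order $\mathfrak C_p(1/n)$. A gap of up to $d$ times logarithms remains. For uniform patterns the upper bound is exponential in $d$, even under MCAR.

Other works share information between patterns. Le Morvan et al. (2020b) approximate the Gaussian Bayes predictor by networks with shared weights. Ma et al. (2025) obtain nonparametric rates when groups of patterns have a common regression function. Cheng et al. (2023) prove asymptotic optimality for a fixed collection of patterns. For the estimation of the complete-data coefficients, Risebrow and Berrett (2026) give MCAR minimax rates, which depend on eigenvalue bounds and on how often features are observed together. Caramanis et al. (2026) show that small departures from MCAR can make that task exponentially hard. To our knowledge, none of these results gives the minimax prediction risk for arbitrary covariances and pattern distributions.

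We determine this risk for every number $K$ of components (Theorem 4.1). We also close the gap left by Ayme et al. in the Gaussian model, for every $p$ (Theorem 4.2). The latter result needs only classical tools. Most of the work goes into a general upper bound for models whose second moments lie in a union of linear spaces (Theorem 4.3).

## 2 Problem setting

**Notation.** A pattern $m\in\{0,1\}^d$ has $m_j=1$ when feature $j$ is missing. Its set of observed indices is $obs(m)$, and $d_m=|obs(m)|$. We write $T_\lambda$ for clipping to $[-\lambda,\lambda]$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

The features $X\in\mathbb R^d$, the pattern $M$ and the response $Y$ satisfy
$$Y=\beta_0+\langle\beta,X\rangle+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\quad\sigma>0, \tag{1}$$
with $\varepsilon$ independent of $(X,M)$. Let $p_m=\mathbb P(M=m)$ and $Z=(M,X_{obs(M)})$. An estimator $\hat f$ is built from $n$ independent copies of $(Z,Y)$. With $f^\star(Z)=\mathbb E[Y\mid Z]$, its excess risk is
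$$\mathcal E(\hat f)=\mathbb E(Y-\hat f(Z))^2-\mathbb E(Y-f^\star(Z))^2=\mathbb E(\hat f(Z)-f^\star(Z))^2 .$$
The minimax excess risk over a class $\mathcal P$ of distributions is $\mathfrak R_n(\mathcal P)=\inf_{\hat f}\sup_{\mathcal P}\mathcal E(\hat f)$.

## 3 Bayes predictor

**Assumption 3.1 (Gaussian pattern mixture with $K$ components).** For all $m$, we have $X\mid(M=m)\sim\mathcal N(\mu_m,\Sigma_m)$ with $\Sigma_m\succ0$, and $\mathbb E[Y^2\mid M=m]\le L^2$. The pairs $(\mu_m,\Sigma_m)$ take at most $K$ distinct values.

Let $\mathcal P_K(p)$ be the class defined by (1) and Assumption 3.1 with pattern distribution $p$, and let $\mathcal P_K=\bigcup_p\mathcal P_K(p)$. The case $K=2^d$ is the general model of Le Morvan et al. (2020a). The case $K=1$ is Gaussian MCAR. Their simulation settings "mixture 1" and "mixture 3" have $K=1$ and $K=3$.

Put $U=(1,X_{obs(M)})$ and $V=(U,Y)$, and let
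$$A_m=\mathbb E[VV^\top\mid M=m],\qquad A=(A_m)_{m\in\{0,1\}^d}.$$
By Gaussian conditioning (Le Morvan et al., 2020a, Proposition 4.1),
$$f^\star(Z)=\langle u_M,U\rangle,\qquad u_m=(A_m)_{UU}^{-1}(A_m)_{UY}. \tag{2}$$
When $K=1$, the $2^d$ vectors $u_m$ depend on the parameters in a nonlinear and possibly very unstable way. The matrices $A_m$, however, are all submatrices of one matrix. We exploit this linearity.

## 4 Finite sample bounds

### 4.1 Shared components

**Theorem 4.1 (Minimax rate).** For all $n,d\ge1$ and $1\le K\le2^d$,
$$cL^2\min\Big\{1,\frac{d^2+2^d\log K}{n}\Big\}\ \le\ \mathfrak R_n(\mathcal P_K)\ \le\ CL^2\min\Big\{1,\frac{d^2+2^d\log K}{n}\Big\}.$$

The proof is in Appendix E. The sample complexity is of order $d^2$ for one component, $2^d$ for two or three, and $d2^d$ in the general model. The exponential cost appears as soon as one has to learn which component goes with which pattern.

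### 4.2 Unrestricted components

**Theorem 4.2 (Every pattern distribution).** For all $n,d\ge 1$ and all $p$,
$$\frac{L^2}{64}\sum_m\min\Big\{p_m,\frac{d_m+1}{n}\Big\}\ \le\ \mathfrak R_n(\mathcal P_{2^d}(p))\ \le\ 4L^2\sum_m\min\Big\{p_m,\frac{d_m+1}{n}\Big\}.$$

The proof is also in Appendix E. The upper bound uses thresholded least squares, as in Ayme et al. (2022), with a threshold that depends on $d_m$. Thus, in the earlier worst-case upper bounds, the factor $d$ is necessary for every estimator and the logarithms are not.

### 4.3 Linear moment models

Let $\mathcal L_1,\dots,\mathcal L_J$ be known linear spaces, each of dimension at most $N$. Their elements are families $(A'_m)_m$ of symmetric matrices of sizes $d_m+2$. Let $\Theta$ be the set of families in $\bigcup_j\mathcal L_j$ whose blocks are all positive definite with top-left entry $1$.

**Assumption 4.1 (Linear moment model).** Given $M=m$, the vector $(X_{obs(m)},Y)$ is Gaussian and $\mathbb E[Y^2\mid M=m]\le L^2$. Moreover $A\in\Theta$.

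**Theorem 4.3 (General upper bound).** There is an estimator, which does not depend on $p$, such that under Assumption 4.1
$$\mathcal E(\hat f)\le CL^2\,\frac{N+\log J}{n}.$$

From now on we rescale so that $L=1$, and we set $\nu=N+1$ and $D=\nu+\log J$.

## 5 An estimator that pools the patterns

### 5.1 Estimating the moments

For $A'\in\Theta$, define the relative errors
$$B_m(A')=A_m^{-1/2}(A'_m-A_m)A_m^{-1/2},\qquad \Omega(A')=\sum_mp_m\min\{1,\|B_m(A')\|_F^2\}.$$

We compare candidates by pairwise tests, in the manner of Birgé (2006) and Baraud et al. (2017). For $A',A''\in\Theta$ and an observation $i$, put $S_i=A'_{M_i}+A''_{M_i}$ and $H_i=A''_{M_i}-A'_{M_i}$. Let
$$s_i^2=\operatorname{tr}\big[(S_i^{-1}H_i)^2\big],\qquad Q_i=2V_i^\top S_i^{-1}H_iS_i^{-1}V_i-\operatorname{tr}(S_i^{-1}H_i).$$
Let $\kappa_0\ge4$ be a universal constant, fixed in Appendix C. The *level* $k_i$ is the least integer $k\ge0$ such that $s_i\le\kappa_k:=4^k\kappa_0$. The test statistic is
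$$\mathcal T(A',A'')=\sum_{i=1}^n8^{-k_i}\,T_{5\kappa_{k_i}^2}(Q_i).$$
It is bounded and antisymmetric. Fix a countable dense subset $\Theta_0$ of $\Theta$. Let $\hat A$ be its first element that minimizes $A'\mapsto\sup_{A''\in\Theta_0}\mathcal T(A',A'')$ over $\Theta_0$ to within $1$.

**Proposition 5.1 (Moments).** Under Assumption 4.1, $\mathbb E\,\Omega(\hat A)\le CD/n$.

The proof is in Appendix C. Its main ingredient is an entropy bound for the matrices $B(2I+B)^{-1}$, with $B$ in a linear space. That bound depends neither on the size of the matrices nor on their conditioning.

### 5.2 From moments to predictions

Plugging $\hat A$ into (2) gives good predictions on most patterns. On a set of patterns of mass about $D/n$, the predictions may be arbitrarily large. Clipping at a fixed level would cost a logarithm, because $f^\star$ is unbounded. We instead learn a clipping level for each pattern, by exponential weights over the possible sets of unreliable observations.

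**Proposition 5.2 (Clipping).** Under Assumption 4.1, from any fixed $\hat A\in\Theta$ and $n$ observations one can build, without knowing $p$, a predictor with $\mathcal E(\hat f)\le C(\Omega(\hat A)+D/n)$.

The construction and proof are in Appendix D. Theorem 4.3 follows by applying the two propositions to disjoint subsamples of size $\lfloor n/2\rfloor$. For $n=1$ the zero predictor suffices.

## 6 Discussion and conclusion

The number of missing patterns does not by itself make prediction hard. With one Gaussian component, order $d^2$ observations suffice for every pattern distribution. With two, order $2^d$ may be needed. This agrees with the experiments of Le Morvan et al. (2020a), in which a perceptron needed order $d^2$ weights for one component and exponentially many for three.

The results have three limits. The estimator of Section 5 uses $K$ and $L$, and we do not claim that it is computable in polynomial time. For $K<2^d$, Theorem 4.1 is a worst case over $p$, and particular pattern distributions can be easier. Finally, mechanisms that destroy Gaussianity within patterns, such as probit self-masking, are not covered.

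# Supplementary materials

## A General remarks

**Gaussian vectors.** Given $M$, the vector $g=A_M^{-1/2}V$ is an orthogonal image of $(1,g_0)$, with $g_0$ standard Gaussian. For symmetric $F$, the variable $\langle F,gg^\top-I\rangle$ is therefore a centred Gaussian polynomial of degree at most two. Its variance is at most $2\|F\|_F^2$, and its sub-exponential norm $\|\cdot\|_{\psi_1}$ is at most $C\|F\|_F$.

If $W\sim\mathcal N(\mu,v)$ and $\mu^2+v\le3$, then
$$\mathbb Ee^{W^2/12}=(1-v/6)^{-1/2}e^{\mu^2/(12-2v)}\le\sqrt2\,e^{1/4}\le2. \tag{3}$$

**Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.1). Let $W_i$ be independent and centred, with $\|W_i\|_{\psi_1}\le b_i$, and let $u\ge1$. With probability at least $1-e^{-u}$,
$$\sum_iW_i\le C\Big(\big(u\textstyle\sum_ib_i^2\big)^{1/2}+u\max_ib_i\Big).$$

**Assouad's method** (Tsybakov, 2009, Section 2.7). Consider distributions indexed by signs $(\delta_a)$, all with the same law of $Z$. Suppose that $f^\star=\sum_a\delta_a\psi_a$, with fixed functions $\psi_a$ that are orthogonal in $L^2$. Suppose also that $n$-sample laws differing in one sign have Kullback–Leibler divergence at most $1/2$. Then
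$$\mathfrak R_n\ge\tfrac14\sum_a\mathbb E\psi_a(Z)^2. \tag{4}$$
Indeed, estimate $\delta_a$ by the sign of $\langle\hat f,\psi_a\rangle$. By Pinsker's inequality this errs with average probability at least $1/4$, and each error costs at least $\mathbb E\psi_a^2$.

## B Two dimension-counting lemmas

For a vector $x$ in a Euclidean space, let $\omega(x)=\|x\|^2/(1+\|x\|^2)$. Matrices carry the Frobenius norm. For $x=(x_1,\dots,x_n)$, let $P_x$ be the law of the random set $G\subset[n]$ that contains each $i$ independently with probability $\omega(x_i)$. The first lemma bounds the normalized maximum likelihood distribution (Shtarkov, 1987) of these laws.

**Lemma B.1.** Let $E$ be a union of $J$ linear subspaces of dimension at most $\nu$ in a product of $n$ Euclidean spaces, and let $0<\eta<1$. Let $\pi$ be the probability distribution with $\pi(G)\propto(1-\eta)^{|G|}\sup_{x\in E}P_x(G)$. Then
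$$\pi(G)\ge J^{-1}\eta^\nu(1-\eta)^{|G|}P_x(G)\qquad\text{for all }x\in E,\ G\subset[n].$$

*Proof.* We must show that the normalizing constant is at most $J\eta^{-\nu}$, and it suffices to treat $J=1$. For $k\ge0$ let
$$\Psi_k(x)=\prod_{i=1}^n(1+\|x_i\|^2)^{-1/2}\ \bigoplus_{|G|=k}\ \bigotimes_{i\in G}x_i .$$
Let $\Pi_G$ be the orthogonal projection on the summand $G$. Then $\|\Pi_G\Psi_k(x)\|^2=P_x(G)$, so $\|\Psi_k(x)\|\le1$.

Up to a common scalar, the coordinates of $\Psi_k(x)$ are homogeneous polynomials of degree $k$ on $E$. The vectors $\Psi_k(x)$, $x\in E$, therefore span a space of dimension at most $\binom{\nu+k-1}{k}$. If $\Pi$ is the orthogonal projection on that space, then $P_x(G)\le\operatorname{tr}(\Pi_G\Pi)$. Hence
$$\sum_{|G|=k}\sup_xP_x(G)\le\operatorname{tr}\Pi\le\binom{\nu+k-1}{k}.$$
Finally, $\sum_k(1-\eta)^k\binom{\nu+k-1}{k}=\eta^{-\nu}$. ∎

The construction of $\pi$ commutes with permutations of the $n$ factors. We use this in Appendices C and D.

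For a symmetric matrix $B\succ-I$, let $\Gamma(B)=B(2I+B)^{-1}$. Its operator norm is at most $1$. For $b\ge-1$ we have
$$\tfrac12(1+b^2)\le(2+b)^2\le5(1+b^2). \tag{5}$$
Applying (5) and $2+b\ge1$ to the eigenvalues of $B$ gives
$$\|\Gamma(B)\|_F\le\|B\|_F,\qquad\omega(B)\le\operatorname{tr}\big[B^2(I+B^2)^{-1}\big]\le5\|\Gamma(B)\|_F^2. \tag{6}$$

**Lemma B.2.** Let $E$ be a linear space of dimension at most $\nu$ of symmetric matrices of any size. Let $r\ge\sqrt\nu$ and $0<\delta\le1$. Let $\mathcal S\subset E$ be a finite set of matrices $B\succ-I$ with $\|\Gamma(B)\|_F\le r$, whose images $\Gamma(B)$ are pairwise at Frobenius distance at least $\delta r$. Then
$$|\mathcal S|\le\Big(\frac{Cr^2}{\nu\delta^4}\Big)^{\nu}.$$

*Proof.* We map $\mathcal S$ to nearly orthogonal unit vectors that have a large projection on one low-dimensional space. We then use the trace argument of Welch (1974) and Alon (2009).

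Let $t=\lceil2^{17}\delta^{-4}\rceil$ and $x=tr^2/\nu\ge t$. Let $\Psi(B)$ be the vector of all square minors of the $t$-fold direct sum $B^{\oplus t}$, including the empty minor $1$, normalized to unit length.

*Near orthogonality.* By the Cauchy–Binet formula,
$$\langle\Psi(B),\Psi(B')\rangle^2=\left[\frac{\det(I+BB')^2}{\det(I+B^2)\det(I+B'^2)}\right]^t .$$
Expanding the right-hand side shows that
$$I+B^2=(I+BB')(I+B'^2)^{-1}(I+B'B)+(B-B')(I+B'^2)^{-1}(B-B').$$
Put $\Lambda=(I+B^2)^{-1/2}(B-B')(I+B'^2)^{-1/2}$. By this identity, $I-\Lambda\Lambda^\top\succeq0$ and the bracket equals $\det(I-\Lambda\Lambda^\top)\le e^{-\|\Lambda\|_F^2}$.

Also $\Gamma(B)-\Gamma(B')=2(2I+B)^{-1}(B-B')(2I+B')^{-1}$, which by (5) has Frobenius norm at most $4\|\Lambda\|_F$. For distinct $B,B'\in\mathcal S$ we get
$$\langle\Psi(B),\Psi(B')\rangle^2\le\gamma:=e^{-\nu\delta^2x/16}.$$

*Low dimension.* The part of $\Psi(B)$ made of minors of order $k$ has squared norm equal to the coefficient of $z^k$ in $[\det(I+zB^2)/\det(I+B^2)]^t$. These coefficients form a probability distribution. By (6) its mean is
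$$t\operatorname{tr}[B^2(I+B^2)^{-1}]\le5\nu x.$$
By Markov's inequality, the minors of order at most $10\nu x$ carry at least half of the squared norm.

These minors are polynomials of degree at most $10\nu x$ on $E$. The vectors $\Psi(B)$, with all other coordinates set to zero, thus span a space of dimension
$$q\le\binom{\nu+\lfloor10\nu x\rfloor}{\nu}\le(30x)^\nu.$$
The orthogonal projection $\Pi$ on this space satisfies $\|\Pi\Psi(B)\|^2\ge1/2$ for all $B\in\mathcal S$.

*Conclusion.* By the Cauchy–Schwarz inequality,
$$\frac{|\mathcal S|}2\le\operatorname{tr}\Big(\Pi\sum_{B\in\mathcal S}\Psi(B)\Psi(B)^\top\Big)\le\sqrt{q\,(|\mathcal S|+\gamma|\mathcal S|^2)} .$$
Since $e^{\delta^2x/16}\ge\delta^4x^2/512\ge256x$, we have $q\gamma\le1/8$. Hence $|\mathcal S|\le8q$. ∎

## C Proof of Proposition 5.1

For fixed $p$, the law of the sample is continuous in $A\in\Theta$ in total variation. The loss $\Omega(A')$ is bounded, and continuous in $A$ for each $A'$. So $\mathbb E\,\Omega(\hat A)$ is continuous in $A$, and we may assume that $A\in\Theta_0$. The bound on $\mathbb E[Y^2\mid M]$ is not used in this appendix.

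In C.1 and C.2 we condition on $M_1,\dots,M_n$. For $A'\in\Theta$, write $B_i=B_{M_i}(A')$, $\Gamma_i=\Gamma(B_i)$ and $\omega_i=\omega(B_i)$. If $A'\in\mathcal L_j$, then $(B_i)_i$ lies in the space
$$E_j=\big\{(A_{M_i}^{-1/2}H_{M_i}A_{M_i}^{-1/2})_i:\ H\in\mathcal L_j+\mathbb RA\big\},$$
which has dimension at most $\nu$. Let $g_i=A_{M_i}^{-1/2}V_i$. For the pair $(A,A')$, the quantities of Section 5.1 become
$$s_i=\|\Gamma_i\|_F,\qquad Q_i=\zeta_i(\Gamma_i)-s_i^2,\qquad\text{where }\ \zeta_i(\Gamma)=\langle\Gamma-\Gamma^2,\,g_ig_i^\top-I\rangle .$$
For $\Gamma,\Gamma'$ of operator norm at most $1$, Appendix A gives
$$\mathbb E\zeta_i(\Gamma)=0,\qquad\mathbb E\zeta_i(\Gamma)^2\le8\|\Gamma\|_F^2,\qquad\|\zeta_i(\Gamma)-\zeta_i(\Gamma')\|_{\psi_1}\le C\|\Gamma-\Gamma'\|_F. \tag{7}$$

### C.1 One level

**Lemma C.1.** Fix $\mathcal I\subset[n]$, $j\in[J]$, $\kappa\ge1$ and $t\ge0$. With probability at least $1-e^{-t}$, every $A'\in\Theta\cap\mathcal L_j$ such that $s_i\le\kappa$ for all $i\in\mathcal I$ satisfies
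$$\sum_{i\in\mathcal I}T_{5\kappa^2}(Q_i)\le-\frac14\sum_{i\in\mathcal I}s_i^2+C\kappa\big(t+\nu\log(2\kappa)\big).$$

*Proof.* Let $\chi$ be the projection of $\mathbb R$ on $[-4\kappa^2,6\kappa^2]$. If $s_i\le\kappa$, then $T_{5\kappa^2}(Q_i)\le\chi(\zeta_i(\Gamma_i))-s_i^2$. Since $\chi(y)\le y+y^2/16$, (7) gives $\mathbb E\chi(\zeta_i(\Gamma_i))\le s_i^2/2$.

Write $\Gamma=\bigoplus_{i\in\mathcal I}\Gamma_i$ and
$$\Phi(\Gamma)=\sum_{i\in\mathcal I}\big[\chi(\zeta_i(\Gamma_i))-\mathbb E\chi(\zeta_i(\Gamma_i))\big].$$
It suffices to prove that, uniformly over $A'\in\Theta\cap\mathcal L_j$,
$$\Phi(\Gamma)\le\tfrac14\|\Gamma\|_F^2+C\kappa(t+\nu\log(2\kappa)). \tag{8}$$

*Increments.* Let $\|\Gamma-\Gamma'\|_F\le\rho$, $u\ge1$ and $\tau>0$. At most $\rho^2/\tau^2$ blocks have $\|\Gamma_i-\Gamma'_i\|_F>\tau$. Each of them contributes at most $20\kappa^2$ to $\Phi(\Gamma)-\Phi(\Gamma')$. Since $\chi$ is $1$-Lipschitz, (7) and Bernstein's inequality bound the sum over the other blocks by $C(\rho\sqrt u+\tau u)$. Take $\tau=(\kappa^2\rho^2/u)^{1/3}$. With probability at least $1-e^{-u}$,
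$$\Phi(\Gamma)-\Phi(\Gamma')\le C\big(\rho\sqrt u+(\kappa\rho u)^{2/3}\big). \tag{9}$$

*Chaining.* For an integer $\ell\ge0$, consider the matrices $\Gamma$ as above with Frobenius norm at most $r_\ell=2^\ell\sqrt\nu$. Let $\mathcal N_{\ell,0}=\{0\}$. For $a\ge1$, let $\mathcal N_{\ell,a}$ be a maximal $2^{-a}r_\ell$-separated set of such matrices. Lemma B.2, applied to the matrices $\bigoplus_{i\in\mathcal I}B_i$, gives $\log|\mathcal N_{\ell,a}|\le C\nu(a+\ell)$.

Apply (9), with $u=t+C\nu(a+\ell)$, to all pairs in $\mathcal N_{\ell,a}\times\mathcal N_{\ell,a-1}$ at distance at most $3\cdot2^{-a}r_\ell$. For $C$ large, these bounds hold for all $a\ge1$ and $\ell\ge0$ simultaneously with probability at least $1-e^{-t}$.

The function $\Phi$ is continuous and $\Phi(0)=0$. Put $w_\ell=t+\nu(1+\ell)$ and sum over $a$. Whenever $\|\Gamma\|_F\le r_\ell$,
$$\Phi(\Gamma)\le C\big(r_\ell\sqrt{w_\ell}+(\kappa r_\ell w_\ell)^{2/3}\big)\le\frac{r_\ell^2}{32}+C\kappa w_\ell\le\frac{r_\ell^2}{16}+C\kappa\big(t+\nu\log(2\kappa)\big).$$
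The second step is Young's inequality. For the third, either $2^\ell\ge32C\kappa$, in which case $C\kappa\nu\ell\le r_\ell^2/32$, or $\ell\le\log_2(32C\kappa)$.

The least admissible $\ell$ has $r_\ell^2\le4\|\Gamma\|_F^2+\nu$. This proves (8). ∎

### C.2 All levels

The levels depend on $A'$, so we need a weighted union bound over the profiles $\mathbf k=(k_i)_{i\le n}$. Until $\kappa_0$ is fixed, the constants $C$ do not depend on it.

Put $h_i=8^{-k_i}s_i^2$. If $k_i\ge1$, then $h_i\ge2^{k_i}\kappa_0^2/16\ge1$, and $\omega_i\ge1/2$ by (6). Using (6) for $k_i=0$, we see that $\omega_i\le5h_i$ in all cases.

Let $\pi$ be given by Lemma B.1 for $E=\bigcup_jE_j$ and $\eta=\kappa_0^{-2}$. Define a distribution $\bar\pi$ on profiles as follows. Draw $G\sim\pi$ and set $k_i=0$ outside $G$. Independently for each $i\in G$, set $k_i=0$ with probability $1-\eta$, and $k_i=k\ge1$ with probability $\eta2^{-k}$. By Lemma B.1, the profile of any $A'$ satisfies
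$$\bar\pi(\mathbf k)\ge J^{-1}\eta^\nu\prod_{i:k_i=0}\big(1-\omega_i+(1-\eta)^2\omega_i\big)\prod_{i:k_i\ge1}(1-\eta)\eta2^{-k_i}\omega_i .$$
The factors in the first product are at least $e^{-4\eta\omega_i}$. Those in the second are at least $\eta2^{-k_i}/4$. Therefore
$$\log\frac1{\bar\pi(\mathbf k)}\le\log J+2\nu\log\kappa_0+\frac{C\log\kappa_0}{\kappa_0^2}\sum_ih_i. \tag{10}$$

Apply Lemma C.1 for every $j$, every profile with $\bar\pi(\mathbf k)>0$ and every $k\ge0$. Take $\mathcal I=\{i:k_i=k\}$ and $\kappa=\kappa_k$, and replace $t$ by $t+\log(J/\bar\pi(\mathbf k))+k+1$. The failure probabilities add up to at most $e^{-t}$. Outside the failure event, multiply the bounds by $8^{-k}$ and sum over $k$. For all $A'\in\Theta$,
$$
\begin{aligned}
\mathcal T(A,A')&\le-\frac14\sum_ih_i+C\kappa_0\sum_{k\ge0}2^{-k}\Big(t+\log\frac J{\bar\pi(\mathbf k)}+k+1+\nu\log(2\kappa_k)\Big)\\
&\le-\Big(\frac14-\frac{C\log\kappa_0}{\kappa_0}\Big)\sum_ih_i+C\kappa_0\log\kappa_0\,(D+t),
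\end{aligned}
$$
by (10). Now fix $\kappa_0$ so large that the coefficient in parentheses is at least $1/8$. With probability at least $1-e^{-t}$,
$$\mathcal T(A,A')\le-\frac1{40}\sum_{i\le n}\omega_i+C(D+t)\qquad\text{for all }A'\in\Theta.$$
On this event, antisymmetry and the definition of $\hat A$ give
$$\frac1{40}\sum_{i\le n}\omega(B_{M_i}(\hat A))-C(D+t)\le\mathcal T(\hat A,A)\le1+\sup_{A'\in\Theta_0}\mathcal T(A,A')\le1+C(D+t).$$
Integrating over $t$,
$$\mathbb E\sum_{i\le n}\omega(B_{M_i}(\hat A))\le CD. \tag{11}$$

### C.3 New patterns

We use an exchangeable prior on a double sample, as in Catoni (2007). Draw independent patterns $M_{n+1},\dots,M_{2n}$ from $p$, and let $\omega_i=\omega(B_{M_i}(\hat A))$ for $i\le2n$. Let $\pi$ be given by Lemma B.1 with $\eta=1/4$, for the spaces $E_j$ built on all $2n$ patterns. For $G\subset[2n]$, write $G_1=G\cap[n]$ and $G_2=G\setminus[n]$. Jensen's inequality and Lemma B.1 give
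$$\Big(\frac98\Big)^{\sum_{i>n}\omega_i}\Big(\frac38\Big)^{\sum_{i\le n}\omega_i}\le J4^\nu\sum_G\pi(G)\Big(\frac32\Big)^{|G_2|}\Big(\frac12\Big)^{|G_1|}.$$

The last sum depends only on the patterns, and its expectation is at most $1$. To see this, swap $M_i$ and $M_{n+i}$ with probability $1/2$, independently for each $i$. This preserves the law of the patterns. For fixed $G$, a pair with zero, one or two indices in $G$ contributes an average factor of $1$, $1$ or $3/4$ respectively.

Taking logarithms and using Jensen's inequality again,
$$\log\tfrac98\ \mathbb E\sum_{i>n}\omega_i\le\log\tfrac83\ \mathbb E\sum_{i\le n}\omega_i+\log(J4^\nu).$$
The new patterns are independent of $\hat A$, and $\min\{1,\|B\|_F^2\}\le2\omega(B)$. Hence $n\,\mathbb E\,\Omega(\hat A)\le2\,\mathbb E\sum_{i>n}\omega_i$, which is at most $CD$ by (11). ∎

## D Proof of Proposition 5.2

### D.1 The plug-in predictor

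Let $\hat u_m=(\hat A_m)_{UU}^{-1}(\hat A_m)_{UY}$ if $(\hat A_m)_{YY}\le2$, and $\hat u_m=0$ otherwise. Put $\tilde f(Z)=\langle\hat u_M,U\rangle$ and
$$v_m=\hat u_m^\top(A_m)_{UU}\hat u_m,\qquad\hat v_m=\hat u_m^\top(\hat A_m)_{UU}\hat u_m,\qquad\Delta_m=v_m-\hat v_m.$$
Then $v_m=\mathbb E[\tilde f^2\mid M=m]$ and $\hat v_m\le2$. With $e_m=\min\{1,\|B_m(\hat A)\|_F\}$, we claim that
$$\min\{1,\Delta_m^2\}\le16e_m^2, \tag{12}$$
$$|\Delta_m|\le1\quad\Longrightarrow\quad v_m\le3\ \text{ and }\ \mathbb E[(\tilde f-f^\star)^2\mid M=m]\le32e_m^2. \tag{13}$$

If $e_m>1/2$, then (12) is trivial, and (13) follows from $\mathbb E[(\tilde f-f^\star)^2\mid M=m]\le2v_m+2\le8$.

If $e_m\le1/2$, then $\frac12A_m\preceq\hat A_m\preceq\frac32A_m$. Hence $(\hat A_m)_{YY}\le2$, $v_m\le4$ and $|\Delta_m|\le e_mv_m\le4e_m$. This proves (12). Put $z=(\hat u_m-u_m,0)$ and $y=(-u_m,1)$. The two sets of normal equations give $z^\top A_my=0$ and $z^\top\hat A_m(y-z)=0$. Since $y^\top A_my\le1$,
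$$\tfrac12z^\top A_mz\le z^\top\hat A_mz=z^\top(\hat A_m-A_m)y\le e_m(z^\top A_mz)^{1/2}.$$
So the conditional error $z^\top A_mz$ is at most $4e_m^2$. This proves (13).

### D.2 The clipping levels

Let $Z_1,\dots,Z_n$ be the observations and $Z_{n+1}$ the test input. The vector $(\Delta_{M_i})_{i\le n+1}$ belongs to one of the $J$ known spaces
$$\big\{(\hat u_{M_i}^\top(H_{M_i})_{UU}\,\hat u_{M_i})_{i\le n+1}:\ H\in\mathcal L_j+\mathbb R\hat A\big\},$$
each of dimension at most $\nu$. Let $\pi$ be given by Lemma B.1 for their union, with $\eta=1/2$. For $t\in[n+1]$ define
$$\xi_i=\tfrac14e^{\tilde f(Z_i)^2/12},\qquad\pi_t(G)\propto\pi(G)\prod_{i\in G,\ i<t}\xi_i,\qquad\lambda_t^2=12\log\frac1{\pi_t(n+1\in G)},$$
where $\lambda_t=\infty$ is allowed. The predictor is a progressive mixture (Catoni, 2004):
$$\hat f(Z_{n+1})=\frac1{n+1}\sum_{t=1}^{n+1}T_{\lambda_t}\tilde f(Z_{n+1}).$$

Let $q_t=\pi_t(t\in G)$ and $\bar\lambda_t^2=12\log(1/q_t)$. Use convexity, and exchange $Z_t$ with $Z_{n+1}$ in the $t$-th term. This gives
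$$\mathcal E(\hat f)\le\frac1{n+1}\sum_{t=1}^{n+1}\mathbb E\,r_t,\qquad r_t=\big(T_{\bar\lambda_t}\tilde f(Z_t)-f^\star(Z_t)\big)^2. \tag{14}$$

### D.3 The risk

All expectations below are conditional on $M_1,\dots,M_{n+1}$. Then $q_t$ is independent of $Z_t$, and $\tilde f(Z_t)$ and $f^\star(Z_t)$ are Gaussian. Let $G^\star=\{t:|\Delta_{M_t}|>1\}$.

*Indices $t\notin G^\star$.* By (3) and (13), $\mathbb E\xi_t\le1/2$. Moreover,
$$|T_\lambda\tilde f-f^\star|\le|\tilde f-f^\star|+(|f^\star|-\lambda)_+,\qquad(|y|-\lambda)_+^2\le12e^{(y^2-\lambda^2)/12}.$$
With (3) and (13), these give
$$\mathbb E\,r_t\le64e_{M_t}^2+48\,\mathbb Eq_t. \tag{15}$$

*Indices $t\in G^\star$.* Let $\ell_t=\log\frac{\xi_t}{1-q_t+q_t\xi_t}$. Since $\ell_t\ge-\log(1/\xi_t+q_t)$,
$$0\le\min\{\tilde f(Z_t)^2,\bar\lambda_t^2\}=12\min\{\log(4\xi_t),\log(1/q_t)\}\le12(\ell_t+\log8).$$
Therefore
$$\mathbb E\,r_t\le2+24\,\mathbb E(\ell_t+\log8). \tag{16}$$

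*Summation.* The normalizing constants of the $\pi_t$ telescope:
$$\prod_{t=1}^{n+1}(1-q_t+q_t\xi_t)=\sum_G\pi(G)\prod_{i\in G}\xi_i\ge\pi(G^\star)\prod_{t\in G^\star}\xi_t.$$
Take logarithms and expectations. For $t\notin G^\star$, use $-\log(1-q_t+q_t\xi_t)\ge q_t(1-\xi_t)$. We obtain
$$\sum_{t\in G^\star}\mathbb E\ell_t+\frac12\sum_{t\notin G^\star}\mathbb Eq_t\le\log\frac1{\pi(G^\star)}\le D+2\sum_t\min\{1,\Delta_{M_t}^2\}. \tag{17}$$
The last step is Lemma B.1: each $t\in G^\star$ contributes a factor of at least $1/4$, and each other $t$ a factor of at least $e^{-\Delta_{M_t}^2}$.

By (12), $|G^\star|\le\sum_t\min\{1,\Delta_{M_t}^2\}\le16\sum_te_{M_t}^2$. The terms $\ell_t+\log8$ and $q_t$ are nonnegative, so (15)–(17) yield
$$\sum_t\mathbb E\,r_t\le C\Big(D+\sum_te_{M_t}^2\Big).$$
Averaging over the patterns turns each $e_{M_t}^2$ into $\Omega(\hat A)$, and (14) concludes the proof. ∎

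## E Proofs of Theorems 4.1 and 4.2

### E.1 Upper bound in Theorem 4.2

Suppose that pattern $m$ appears $k$ times. If $k\ge2d_m+4$, use least squares with an intercept on these observations. Otherwise predict $0$.

In the first case, the residual variance is at most $1$. The sample mean and sample covariance of the features are independent, and the mean of an inverse Wishart matrix gives an excess risk on the pattern of at most
$$\frac1k+\Big(1+\frac1k\Big)\frac{d_m}{k-d_m-2}\le\frac{5(d_m+1)}{2k}.$$
In the second case the excess risk on the pattern is at most $1$. In both cases it is at most $\min\{2,4(d_m+1)/(k+1)\}$.

Since $k$ is binomial, $p_m\,\mathbb E[1/(k+1)]\le1/(n+1)$. Multiplying by $p_m$ and summing over $m$ proves the bound.

### E.2 Lower bound in Theorem 4.2

Let $\rho_m^2=\min\{1/(2d_m+2),\,1/(16np_m)\}$, and let $u_m$ range over $\{\pm\rho_m\}^{d_m+1}$. Set $\sigma^2=1/4$ and $(\beta_0,\beta)=u_0$, where $0$ is the complete pattern. On that pattern let $X\sim\mathcal N(0,I)$.

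For $m\ne0$, choose a missing index $j$. Let the other features be independent standard Gaussians, and define $X_j$ by
$$\beta_0+\langle\beta,X\rangle=\langle u_m,U\rangle+\varepsilon',$$
with $\varepsilon'\sim\mathcal N(0,1/4)$ independent of the rest. This is possible because $\beta_j\ne0$, and it makes $X$ a nondegenerate Gaussian vector. Also $\mathbb E[Y^2\mid M=m]\le1$, so these distributions belong to $\mathcal P_{2^d}(p)$.

The law of $Z$ does not depend on the signs. On pattern $m$, $Y$ equals $\langle u_m,U\rangle$ plus independent Gaussian noise of fixed variance at least $1/4$. Flipping a sign of $u_m$ gives a divergence of at most $8np_m\rho_m^2\le1/2$. By (4),
$$\mathfrak R_n(\mathcal P_{2^d}(p))\ge\frac14\sum_mp_m(d_m+1)\rho_m^2\ge\frac1{64}\sum_m\min\Big\{p_m,\frac{d_m+1}n\Big\}.\qquad∎$$

### E.3 Upper bound in Theorem 4.1

The zero predictor has excess risk at most $1$, so it remains to prove the bound in $1/n$.

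Fix an assignment of patterns to components. Each $A_m$ is then a prescribed submatrix of one of $K$ symmetric matrices of size $d+2$. Hence Assumption 4.1 holds with
$$J=K^{2^d},\qquad N=K(d+2)(d+3)/2\le6Kd^2.$$
Theorem 4.3 gives the bound $C(Kd^2+2^d\log K)/n$. There are three cases.

- If $K=1$, this is $Cd^2/n$.
- If $2\le K\le2^{d/2}$, then $Kd^2\le C2^d$, so the bound is at most $C2^d\log K/n$.
- If $K>2^{d/2}$, we use the estimator of E.1, which does not depend on $p$. Its excess risk is at most $4(d+1)2^d/n\le C2^d\log K/n$.

### E.4 Lower bound in Theorem 4.1

Since $\mathcal P_1\subset\mathcal P_K$, it suffices to treat the two terms separately.

**The term $2^d\log K$.** Let $K\ge2$ and $\ell=\lfloor\log_2K\rfloor$, so that $\frac12\log K\le\ell\le d$. Let $p$ be uniform on the $2^{d-1}$ patterns with $m_d=1$. Let $X_1,\dots,X_{d-1}$ be independent standard Gaussians, and write $X_0=1$. On pattern $m$ set
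$$X_d=\rho\sum_{j=0}^{\ell-1}\delta_{m,j}X_j+\varepsilon',\qquad Y=X_d+\varepsilon,\qquad\rho^2=\min\Big\{\frac1{2\ell},\frac{2^d}{16n}\Big\}.$$
Here $\varepsilon,\varepsilon'$ are independent $\mathcal N(0,1/4)$ variables. The sign $\delta_{m,j}$ is free if $j=0$ or $j\in obs(m)$, and equals $1$ otherwise.

There are at most $2^\ell\le K$ components, and $\mathbb E[Y^2\mid M]\le1$. The law of $Z$ does not depend on the signs. Neither does $\operatorname{Var}(Y\mid Z)$, which is at least $1/2$. Flipping a free sign thus gives a divergence of at most $8n2^{-d}\rho^2\le1/2$. A pattern has at least $\ell/2$ free signs on average, so (4) gives
$$\mathfrak R_n(\mathcal P_K)\ge\frac{\ell\rho^2}8\ge\frac1{128}\min\Big\{1,\frac{\ell2^d}n\Big\}.$$

**The term $d^2$.** Let $a=\lceil d/2\rceil$ and $b=d-a+1$, so that $ab\ge d^2/4$. Let $Y,X_{a+1},\dots,X_d,\varepsilon_1,\dots,\varepsilon_a$ be independent standard Gaussians. Put $W=(1,X_{a+1},\dots,X_d)\in\mathbb R^b$ and, for $\theta_1,\dots,\theta_a\in\mathbb R^b$,
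$$X_j=Y+\langle\theta_j,W\rangle+\varepsilon_j,\qquad j\in[a].$$
The pattern reveals $W$ and one feature $X_j$, with $j$ uniform in $[a]$ and independent of everything else.

The vector $(X,Y)$ is a nondegenerate Gaussian, so it satisfies (1), and the distribution belongs to $\mathcal P_1$. For every $\theta$, the Bayes predictor has mean squared error $1/2$.

Draw the $\theta_j$ independently from $\mathcal N(0,I/b)$. Condition on the training data, on the test pattern $j$ and on the test vector $W$. Then $\langle\theta_j,W\rangle$ is Gaussian with variance
$$v=W^\top\Big(bI+\sum_iW_iW_i^\top\Big)^{-1}W,$$
where the sum runs over the training observations with pattern $j$. The smallest conditional mean squared error for predicting $Y$ from $X_j$ is $1-1/(2+v)$. Every estimator therefore has average excess risk at least $\frac12\mathbb E[v/(2+v)]$.

Let $S=\|W\|^2/b$. Then $v\le S$. By convexity of the matrix inverse, $\mathbb E[v\mid W]\ge S\,ab/(ab+n)$. Since $\mathbb ES=1$ and $\mathbb ES^2\le3$, the Cauchy–Schwarz inequality gives $\mathbb E[S/(2+S)]\ge1/5$. Hence
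$$\mathfrak R_n(\mathcal P_1)\ge\frac12\,\mathbb E\frac v{2+S}\ge\frac1{10}\cdot\frac{ab}{ab+n}\ge\frac1{50}\min\Big\{1,\frac{d^2}n\Big\}.\qquad∎$$
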